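# What leaving variables out can certify: cross-validation of generic causal models beyond Markov equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-One-Variable-Out (LOVO) cross-validation can falsify causal claims without ground truth. We ask what passing a test of this kind can prove. A verifier holding only observational data hides some variables from an untrusted source, which may observe and experiment on the remaining ones. The source must then predict a statistic of the joint distribution. For generic mechanisms, a correct prediction certifies causal facts that the verifier's data cannot identify.

For discrete, causally sufficient models we determine the exact power of leaving out at most $k$ variables. Two Markov equivalent DAGs can be separated if and only if they differ on a cycle with at most $k+1$ non-colliders. Separation is proved when the left-out variables have sufficiently many states, and impossibility holds for all state spaces.

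We also allow hidden confounding. Suppose $X$ and $Y$ have $r\ge3$ states and all other variables have at least $r$. If a source restricted to $(X,Y)$ predicts a covariate-adjusted estimate, then almost surely that estimate is $P(y)$, $P(y\mid x)$, or the true causal effect. Finally, we characterize what pairwise reports of total effects certify in causally sufficient linear models, a setting that includes purely data-driven algorithms.

## 1 Introduction

Causal discovery is hard to evaluate because ground truth is rarely available. One response is to test causal models on statistical relations that were withheld from them (Tsamardinos et al., 2012; Janzing et al., 2023). Faller et al. (2024) compare the outputs of an algorithm on different subsets of variables. Schkoda et al. (2024) use the outputs on $(X,\mathbf Z)$ and $(Y,\mathbf Z)$ to predict the dependence between $X$ and $Y$. They conjecture that the quality of such LOVO predictions can be used to evaluate causal relationships. Jahn and Janzing (2026) score bivariate statements made by experts or language models.

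These methods are designed for falsification. Faller et al. point out that they have no guarantee for algorithms that score well, and Jahn and Janzing regard a good score as inconclusive. There seems to be a basic obstacle: the verifier has only observational data, which look the same under Markov equivalent graphs.

We show that this obstacle can be overcome. The statistics that a true graph declares causal can be measured by someone who never sees the left-out variables. Those that a false graph declares causal often cannot. We use this asymmetry to design tests, different from the score of Schkoda et al., and to prove three kinds of results. All assume generic mechanisms and a source whose numerical information comes only from the retained variables.

1. **Graphs.** In discrete, causally sufficient models, leaving out $k$ variables refines Markov equivalence by exactly the cycles with at most $k+1$ non-colliders, provided the left-out variables have enough states (Theorem 1). For $k=1$ these amount to the triangles. If all variables have the same number $r\ge3$ of states, retaining pairs certifies exactly the cycles with one collider (Theorem 3).
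2. **Effects.** Under the conditions on state spaces given in the abstract, covariate adjustment can be certified without assuming that hidden confounders are absent (Theorem 2).
3. **Linear models.** For causally sufficient linear models with arbitrary noise of finite variance, a test based on covariances certifies exactly the forks whose branches meet again (Theorem 4).

Known refinements of Markov equivalence by interventions rely on trusted experimental data (Hauser and Bühlmann, 2012; Ansanelli et al., 2024). Our source may have run no experiment, or may lie. Entner et al. (2013) certify adjustment sets from conditional independences, whereas our certificates also apply when there are none. Freni et al. (2026) verify causal formulas relative to a given graph. Our genericity assumption follows Meek (1995). The idea of enforcing honesty by restricting a prover's information comes from multi-prover proofs (Ben-Or et al., 1988).

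**Structure of the paper:** Section 2 defines sources and tests. Section 3 starts with three variables and then states the results. The proofs are in the appendix.

**Notation and technical assumptions:** Outside Section 3.4, each variable $v$ takes values in $\{0,\dots,r_v-1\}$, with $2\le r_v<\infty$. The true DAG is $G$. Its mechanisms $p_v(w_v\mid w_{\mathrm{pa}_G(v)})$ are strictly positive. The probabilities of the nonzero states form a parameter $\theta$ in a bounded open set $\Theta$. We draw $\theta$ from a fixed distribution with bounded density.

Every node counts as its own ancestor and descendant. A *cycle* is a simple cycle of the skeleton, possibly with chords. A node is a *collider* of the cycle if both of its cycle edges point to it, and a *top* if both point away from it. The *family* of $v$ is $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}_G(v)$. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). For d-separation and the back-door criterion, see Pearl (2000).

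## 2 Building blocks for certification

Let $P$ be a positive distribution on $\mathbf W$, and let $H$ be a DAG on $\mathbf W$. Split $\mathbf W$ into a retained set $S$ and a left-out set $L$. For $I\subseteq S$, the graph $H$ predicts

$$
P^H(w_{S\setminus I}\mid \mathrm{do}(w_I))=\sum_{w_L}\ \prod_{v\notin I}P(w_v\mid w_{\mathrm{pa}_H(v)}). \tag{1}
$$

Let $M^H_S$ be the vector of these numbers for all $I$ and $w_S$. For the true graph, $M^G_S$ describes every experiment that sets some variables in $S$ and records the others. If $G$ has hidden nodes, they are summed out along with $L$.

**Definition (source).** A *source on $S$* reports $g(M^G_S,\xi)$, where $g$ is measurable and the random seed $\xi$ is independent of $\theta$.

The function $g$ may depend on both $G$ and $H$. The definition covers any algorithm applied to data on $S$, any laboratory performing such experiments on $S$, and an adversary who knows the true graph and wants a false one accepted. Sources on different subsets do not share their data.

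**Leave-out test of a claimed graph $H$**

1. Ask a source on $S$ for the interventional distributions on $S$.
2. Compute $M^H_S$ from the observational distribution of all of $\mathbf W$.
3. Accept if the two agree up to $\varepsilon$ in every entry.

If $H=G$, a truthful source passes. For $H\neq G$, our theorems distinguish two situations.

**Definition (mimicking).** For Markov equivalent $G$ and $H$, we say that $G$ *mimics $H$ on $S$* if $M^H_S$ is a measurable function of $M^G_S$ on $\Theta$.

A source can then behave exactly as it would if $H$ were true. Thus no protocol based on $P$ and on sources for such sets can reliably reject $H$ when $G$ is true while accepting $H$ when $H$ is true. This includes LOVO prediction and self-compatibility.

**Definition (unpredictability).** A vector $F(\theta)$ is *unpredictable from* $K(\theta)$ if there are $C,\gamma>0$ such that, for all measurable $g$ and all $\varepsilon\geq0$,

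$$
\Pr\big(\|g(K,\xi)-F\|_\infty\le\varepsilon\big)\le C\varepsilon^\gamma . \tag{2}
$$

The constants may depend on the model and the prior, but not on the source.

**Lemma 1 (algebraic criterion).** Let the scalar $F$ and the entries of $K$ be bounded rational functions without poles on a bounded open set $\Theta\subset\mathbb R^n$.

1. If $F$ is not algebraic over the field $\mathbb R(K)$, then $F$ is unpredictable from $K$.
2. If $F$ is algebraic over $\mathbb R(K)$, then $dF$ lies in the span of the $dK_i$ on a dense open set.

The guarantee (2) carries over to finite samples. If the verifier uses a plug-in estimate $\hat F$, the probability of acceptance is at most

$$
C(2\varepsilon)^\gamma+\Pr(\|\hat F-F\|_\infty>\varepsilon).
$$

With $s$ observations and $\varepsilon=s^{-1/4}$, this tends to zero uniformly over sources, by the central limit theorem and dominated convergence. When $H=G$, a truthful source with $s$ samples per experiment is accepted with probability tending to one.

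## 3 Certifying causal claims by leaving variables out

### 3.1 Three variables

Suppose the claim is that $Z$ is a common cause of $X$ and $Y$, and that $X$ causes $Y$. We leave out $Z$ and ask for $P(y\mid\mathrm{do}(x))$. The verifier compares the answer with

$$
Q(y\mid x)=\sum_z P(z)P(y\mid x,z).
$$

If the claim is true, an experiment on $X$ and $Y$ measures $Q$.

Now suppose that $Z$ is in fact a mediator. The graph is still complete, so no observational constraint changes. However,

$$
Q(y\mid x)=\sum_{x'}P(x')\sum_z p_Z(z\mid x')\,p_Y(y\mid x,z).
$$

This expression feeds different values of $X$ into two mechanisms. It is a cross-world quantity of the kind studied in mediation analysis (Avin et al., 2005; Fulcher et al., 2020). Every experiment available to the source feeds the same value into both. The results below turn this observation into a guarantee.

### 3.2 The exact power of leaving out $k$ variables

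If $G$ has no hidden nodes, its Markov equivalence class is almost surely determined by $P$ (Meek, 1995). We therefore consider claims within that class. Let $\mathrm{mb}(L)$ be the set of nodes outside $L$ that lie in a family meeting $L$.

**Theorem 1 (leave-$k$-out equivalence).** Let $G$ and $H$ be Markov equivalent DAGs on $\mathbf W$, and let $k\ge1$.

1. Suppose every cycle with at most $k+1$ non-colliders in $G$ has the same orientation in $H$. Then, for all state spaces, $G$ mimics $H$ on every $S$ with $|\mathbf W\setminus S|\le k$.
2. Otherwise there is a set $L$ with $1\le |L|\le k$, depending only on the graphs and $k$, with the following property. Put $S=\mathbf W\setminus L$ and $m=\prod_{v\in \mathrm{mb}(L)}(2r_v)$. If every variable in $L$ has at least $2m+3$ states, then $M^H_S$ is unpredictable from $M^G_S$.

We note three consequences. In each, separation is meant for state spaces as in part 2.

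- **Leaving out one variable certifies exactly the skeleton, the v-structures and the triangles.** Apart from triangles, the only cycles with two non-colliders are four-cycles with two colliders. Their orientation is already fixed by the v-structures and triangles.
- **For $d\geq3$ variables, all $d!$ complete DAGs are separated at $k=1$**, although they are Markov equivalent. The proof shows that it suffices to leave out the first variable of the claimed order.
- **The hierarchy is strict.** Take a cycle on $k+2$ nodes with one collider, and move its top. Detecting this change requires leaving out $k$ variables. For $k\ge|\mathbf W|-2$, only edges lying on no cycle can be reversed without detection.

### 3.3 Certifying adjustment under hidden confounding

Now let $G$ contain arbitrary hidden nodes. For a set $\mathbf Z$ of observed variables other than $X$ and $Y$, define

$$
Q_{\mathbf Z}(y\mid x)=\sum_{\mathbf z}P(\mathbf z)P(y\mid x,\mathbf z).
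$$

A source on $\{X,Y\}$ can produce the two *baselines* $P(y)$ and $P(y\mid x)$ without causal knowledge. By experimenting, it can also produce the causal effect. The next theorem says that it can predict no other adjusted estimate.

**Theorem 2 (agreement certifies the effect).** Let $X$ and $Y$ have $r$ states, and let every other node of $G$, observed or hidden, have at least $r$ states. Assume that either

- $r\ge3$, or
- $r=2$, $Y$ is not an ancestor of $X$, and $\mathbf Z$ contains no descendant of $X$.

Then exactly one of the following holds.

1. The table $Q_{\mathbf Z}$ is identically equal on $\Theta$ to one of the tables $P(y)$, $P(y\mid x)$ and $P^G(y\mid\mathrm{do}(x))$.
2. The table $Q_{\mathbf Z}$ is unpredictable from $M^G_{\{X,Y\}}$.

Consequently, **if a report agrees with $Q_{\mathbf Z}$ and differs from both baselines, then almost surely it is the true causal effect.** Neither the source nor the adjustment set has to be trusted. By a union bound, the verifier may search over all sets $\mathbf Z$ covered by the theorem after seeing the report. For $r\ge3$, the direction of the effect need not be known in advance.

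The additional assumption for $r=2$ cannot simply be dropped; see the end of Appendix A.5.

Theorem 2 also leads to a graphical certificate that does not require large state spaces.

**Theorem 3 (retaining pairs).** Let $G$ and $H$ be Markov equivalent DAGs on $\mathbf W$, and let all variables have the same number $r\ge3$ of states. If every cycle with exactly one collider in $G$ has the same orientation in $H$, then $G$ mimics $H$ on every pair. Otherwise $M^H_S$ is unpredictable from $M^G_S$ for some pair $S$.

### 3.4 Certification tailored to linear models

In unrestricted discrete models, a source needs experiments to report a confounded effect. In linear non-Gaussian models, observations already carry such information. This also gives a dishonest source more to work with.

Let $\mathbf W=\Lambda\mathbf W+\mathbf N$. The noises are independent and centered, with arbitrary fixed laws and variances $0<\omega_v<\infty$. The coefficients $\lambda_{ba}$ of the edges $a\to b$ of $G$ have a bounded joint density on a bounded box. Put $T=(I-\Lambda)^{-1}$.

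We give the source on $\{X,Y\}$ the entire rows $T_X$ and $T_Y$. Together with the noise laws, they determine all observational and interventional distributions of the pair.

Let $\beta^H_{YX}$ be the coefficient of $X$ in the least-squares regression of $Y$ on $X$ and $\mathrm{pa}_H(X)$. Set it to zero if $Y\in\mathrm{pa}_H(X)$. This is the total effect claimed by $H$, and the verifier computes it from covariances. For the true graph, $\beta^G_{YX}=T_{YX}$.

A fork $b\leftarrow a\to c$ *reconverges* if $b$ and $c$ have a common descendant.

**Theorem 4 (linear models).** In this model, let $H$ be Markov equivalent to $G$. If $H$ reverses no edge of a reconverging fork of $G$, then every $\beta^H_{YX}$ is a function of $(T_X,T_Y)$. Otherwise some $\beta^H_{YX}$ is unpredictable from $(T_X,T_Y)$.

By a union bound, the guarantee persists if the source may submit $|\mathbf W|$ candidates for each effect. With non-Gaussian noise, a purely observational algorithm can pass this version of the test for $H=G$ in the population limit. Indeed, a linear mixture of independent non-Gaussian variables determines the directions of its nonzero mixing columns (Eriksson and Koivunen, 2004; see also Salehkaleybar et al., 2020). Thus $P(X,Y)$ determines the set of ratios $T_{Yv}/T_{Xv}$ with $T_{Xv}\ne0$, and this set contains $T_{YX}$.

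## 4 Conclusions

For generic mechanisms, cross-validation over variables can certify causal claims as well as falsify them. Its reach is described by cycles of the graph and extends beyond Markov equivalence. Under the state-space conditions of Theorem 2, it also certifies covariate adjustment when hidden confounding has not been ruled out.

The guarantees require that the source have no other information about the numerical mechanisms. Our constants are not explicit. We have also not determined the leave-$k$-out classes for every fixed choice of state spaces.

## A Proofs

### A.1 Proof of Lemma 1

(1) By conditioning on $\xi$ and bounding the density, it suffices to bound the volume of $E=\{|F-g(K)|\le\varepsilon\}$ uniformly over deterministic $g$.

Choose a transcendence basis $\kappa$ of $\mathbb R(K)$ among the entries of $K$. Extend $(\kappa,F)$ by coordinates of $\theta$ to a transcendence basis $\Psi$ of $\mathbb R(\theta)$. The map $\Psi:\Theta\to\mathbb R^n$ is bounded. By the Jacobian criterion for algebraic independence, $J=\det D\Psi$ is a nonzero rational function.

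Each $\theta_i$ satisfies a nontrivial polynomial equation over $\mathbb R[\Psi]$, and each $K_i$ satisfies one over $\mathbb R[\kappa]$. Discard the null set on which a leading coefficient vanishes. There is then a constant $D$ such that $\Psi$ is at most $D$-to-one, and each value of $\kappa$ occurs with at most $D$ values of $K$.

Every section of $\Psi(E)$ in the $F$ direction is therefore covered by $D$ intervals of length $2\varepsilon$. By Fubini's theorem and the area formula, $\int_E|J|\le C_1\varepsilon$. Hence, for every $\delta>0$,

$$
\mathrm{vol}(E)\le C_1\varepsilon/\delta+\mathrm{vol}\{|J|<\delta\}.
$$

A nonzero polynomial $q$ of degree at most $\ell$, where $\ell\ge1$, satisfies $\mathrm{vol}\{|q|\le\delta\}=O(\delta^{1/\ell})$ on bounded sets (Carbery and Wright, 2001). Apply this to the numerator of $J$, noting that the denominator is bounded on $\Theta$. Taking $\delta=\sqrt\varepsilon$ proves (2) for $\varepsilon>0$. The case $\varepsilon=0$ follows by monotonicity.

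(2) Clear denominators in the minimal polynomial of $F$ to obtain $\Phi(K,F)=0$. By minimality, the derivative of $\Phi$ in its last argument, evaluated at $(K,F)$, is a nonzero rational function. Differentiating the equation proves the claim wherever that function is nonzero. ∎

### A.2 Reversed edges

Call an edge *reversed* if it has opposite orientations in $G$ and $H$.

**Lemma 2.** Let $G$ and $H$ be Markov equivalent.

1. Suppose every triangle has the same top in both graphs. If the edge $a\to b$ of $G$ is reversed, then $\mathrm{pa}_G(b)\setminus\{a\}=\mathrm{pa}_H(a)\setminus\{b\}$. Every node in this set is a parent of both $a$ and $b$ in both graphs.
2. Suppose every triangle has the same orientation in both graphs. Then every cycle has the same colliders in both. If $G\neq H$, some reversed edge $a\to b$ is *free*, meaning that $\mathrm{pa}_G(a)=\emptyset$ and $\mathrm{pa}_G(b)=\{a\}$.

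*Proof.* (1) A node $u\in\mathrm{pa}_G(b)\setminus\{a\}$ is adjacent to $a$, since otherwise $H$ would lack a v-structure of $G$. The top of the resulting triangle is not $b$ in $G$, and is not $a$ in $H$. It is therefore $u$ in both. The same argument applies with the graphs exchanged.

(2) No reversed edge lies in a triangle, so the sets in (1) are empty. A node with at least two parents in one graph thus keeps those parents in the other. Hence colliders agree.

Choose a reversed edge $a\to b$ with $a$ earliest in a topological order of $G$. Any parent of $a$ in $G$ would remain a parent in $H$, contradicting $\mathrm{pa}_H(a)=\{b\}$. ∎

Reversing a free edge gives a Markov equivalent DAG and changes no collider on any cycle. It is a special case of the covered edge reversals of Chickering (1995).

The cycles considered in Theorems 1 and 3 include all triangles. If $G$ and $H$ agree on these cycles, repeated use of Lemma 2 transforms $G$ into $H$ by reversing free edges that lie on none of them. Mimicking is transitive. For the mimicking statements, it therefore suffices to treat one such reversal.

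### A.3 Proof of Theorem 1, part 1

Let $H$ arise from $G$ by reversing a free edge $a\to b$ that lies on no cycle with at most $k+1$ non-colliders. All factors other than those of $a$ and $b$ agree in the two graphs.

Fix $I\subseteq S$, with $|L|\le k$. We compute (1) from $M^G_S$ in four exhaustive cases.

**Case 1: $a,b\notin I$.** The two graphs give the same value.

**Case 2: $a,b\in S$.** The factors of $a$ and $b$ are determined by $P(w_a,w_b)$ and can be taken outside the sum. What remains is the entry of $M^G_S$ for the intervention set $I\cup\{a,b\}$.

**Case 3: $a\in L$ and $b\in I$.** The value is

$$
P^G(w_{S\setminus I},w_b\mid\mathrm{do}(w_{I\setminus\{b\}}))\,/\,P(w_b).
$$

**Case 4: $b\in L$ and $a\in I$.** The value is

$$
\sum_{w_L}P(w_b)\prod_{v\notin I\cup\{b\}}p_v. \tag{3}
$$

Call two nodes *linked* if both lie in $\mathrm{fa}(v)$ for some $v\notin\{a,b\}$. Let $L_0$ be the connected component of $b$ within $L$ under this relation.

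We claim that $a$ is linked to no node of $L_0$. Otherwise take a shortest chain $b=u_0,\dots,u_t=a$ of linked nodes with $u_0,\dots,u_{t-1}\in L$. Choose $v_i\notin\{a,b\}$ with $u_{i-1},u_i\in\mathrm{fa}(v_i)$. If $v_i$ is one of these two nodes, join them by their edge. Otherwise join them by $u_{i-1}\to v_i\leftarrow u_i$.

An inserted node $v_i$ cannot equal any $u_j$ or another $v_j$, because that would shorten the chain. We obtain a simple path from $b$ to $a$. It is not the single edge between them, since $v_1\notin\{a,b\}$. Adding that edge gives a cycle whose non-colliders are among the $t+1\le k+1$ nodes $u_i$. This contradiction proves the claim.

Let $B=\{v\notin I\cup\{b\}:\mathrm{fa}(v)\cap L_0\ne\emptyset\}$. For $v\in B$, the family of $v$ avoids both $a$ and $L\setminus L_0$. Moreover, $B\cap L=L_0\setminus\{b\}$. Thus (3) equals $R_1R_2$, where

$$
R_1=\sum_{w_{L\setminus L_0}}\ \prod_{v\notin I\cup B\cup\{b\}}p_v,
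\qquad
R_2=\sum_{w_{L_0}}P(w_b)\prod_{v\in B}p_v .
$$

The factor $R_1$ is the entry of $M^G_S$ for the intervention set $I\cup(B\cap S)$. Indeed, under that intervention only the factors of $L_0$ involve $w_{L_0}$, and they sum to one.

Under the intervention on $S\setminus B$, the factors of $L\setminus L_0$ similarly sum to one. This gives

$$
P^G(w_{B\cap S}\mid\mathrm{do}(w_{S\setminus B}))=\sum_{w_{L_0}}p_b(w_b\mid w_a)\prod_{v\in B}p_v .
$$

Only $p_b$ involves $w_a$ here. Averaging over $w_a$ with weights $P(w_a)$ yields $R_2$. ∎

### A.4 Proof of Theorem 1, part 2

We first give a sufficient condition for unpredictability. Every entry of $M^G_S$ is a product of mechanisms whose families avoid $L$, multiplied by a *local sum*

$$
\sum_{w_L}\ \prod_{v\notin I,\ \mathrm{fa}(v)\cap L\ne\emptyset}p_v .
$$

A local sum is specified by $I\cap\mathrm{mb}(L)$ and $w_{\mathrm{mb}(L)}$. There are thus at most $m$ of them.

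**Lemma 3.** Let $\mathcal V$ be a linear space of parameter directions that change only mechanisms whose families meet $L$. Suppose every local sum is affine on every translate of $\mathcal V$. Let $F$ be a sum of entries of $M^H_S$. If the Hessian of $F$ along $\mathcal V$ has rank greater than $m$ somewhere in $\Theta$, then $M^H_S$ is unpredictable from $M^G_S$.

*Proof.* On a fixed translate, the $\mathcal V$-gradients of the entries of $M^G_S$ are constant and span a space of dimension at most $m$. Suppose $F$ were algebraic over $\mathbb R(M^G_S)$. By Lemma 1(2), its $\mathcal V$-gradient would lie in that space at every point of a dense open subset of $\Theta$. Its Hessian along $\mathcal V$ would have rank at most $m$ there, and by continuity everywhere.

Thus $F$ is not algebraic, so some entry of $M^H_S$ is not algebraic. Apply Lemma 1(1). ∎

Put $N=m+1$. We distinguish two cases.

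**Case A: some triangle has different colliders in $G$ and $H$.**

Write its orientation in $H$ as $U\to X\to Y$, $U\to Y$. Its collider in $G$ is $U$ or $X$. Take $L=\{U\}$ and $F=P^H(Y=1\mid\mathrm{do}(X=1))$.

Make all variables outside the triangle independent and uniform. On the triangle, set

$$
P_z(u,x,y)=\frac{1+z_u(\mathbf 1_{x=1}-\mathbf 1_{x=0})\mathbf 1_{y=0}}{r_Ur_Xr_Y}.
$$

Here $z_1,\dots,z_N$ are small, $z_{N+j}=-z_j$ for $1\le j\le N$, and all other $z_u$ vanish. These distributions are positive and Markov to both graphs.

The margins of $(U,Y)$ and $(X,Y)$ stay uniform. Hence, in $G$, only the mechanism of the triangle's collider changes, and it is affine in $z$. Its family contains $U$. These directions therefore form a space $\mathcal V$ as in Lemma 3. On this family of distributions,

$$
F=\frac1{r_U}\sum_u\frac1{r_Y+z_u}.
$$

The Hessian in $z_1,\dots,z_N$ is diagonal with positive entries, so it has rank $N$.

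**Case B: every triangle has the same collider in $G$ and $H$.**

There is a differently oriented cycle with at most $k+1$ non-colliders and the same colliders in both graphs. Indeed, either a triangle serves, or all triangles agree and Lemma 2(2) applies.

Each stretch of this cycle between consecutive colliders has one top, which determines its orientation. Hence some top $a$ in $G$ is not a top in $H$. Name its cycle neighbours so that

$$
b\leftarrow a\to c\ \text{ in }G,\qquad b\to a\to c\ \text{ in }H.
$$

Let $L$ consist of the cycle's non-colliders other than $a$. Then $b\in L$ and $|L|\le k$. Either $c$ or its other cycle parent also lies in $L$.

Let $\mathcal V$ consist of the directions that change $p_b$ only where $w_a=0$, change $p_c$ only where $w_a=1$, and change no other mechanism. Since $a\in S$, each local sum fixes $w_a$. At most one of the two mechanisms changes in it, so it is affine along $\mathcal V$.

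Let $F$ be the probability, according to $H$ under $\mathrm{do}(w_a=1)$, that all colliders of the cycle equal 1.

Restrict to parameters under which nodes off the cycle are independent and uniform, cycle nodes depend only on their cycle parents, and $a$ is uniform. The two oriented cycles are Markov equivalent. Thus the factor of $a$ in $H$ is $P(w_a\mid w_b)$, and the intervened distribution is

$$
\frac{P(w)}{P(w_a\mid w_b)}=P(w_b)\prod_{v\ne a,b}p_v\quad\text{at }w_a=1,
\qquad
P(w_b)=\frac1{r_a}\sum_i p_b(w_b\mid i).
$$

In particular, $F$ is a polynomial in the cycle mechanisms. It therefore suffices to find Hessian rank at least $N$ at a boundary point, since that rank persists at nearby positive parameters.

Choose the mechanisms of the cycle nodes other than $a,b,c$ as follows.

- Each top is uniform on $[N]=\{1,\dots,N\}$. Let $t$ be the number of these tops.
- Each other non-collider copies its parent's value if that value lies in $[N]$, and is 0 otherwise.
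- Each collider is 1 if its two cycle parents have the same value in $[N]$, and is 0 otherwise.

For $j\in[N]$, let $\alpha_j=p_b(j\mid w_a=0)$. If $c$ is a non-collider, let $\beta_j=p_c(j\mid w_a=1)$. If $c$ is a collider with other cycle parent $u$, let $\beta_j=p_c(1\mid w_a=1,w_u=j)$, and set this probability to zero for $w_u\notin[N]$. Changes in $\alpha$ and $\beta$ are compensated in state 0, and they belong to $\mathcal V$.

In both situations,

$$
F=N^{-t}\sum_{j\in[N]}P(w_b=j)\,\beta_j,
\qquad
\frac{\partial^2F}{\partial\alpha_i\,\partial\beta_j}=\frac{\mathbf 1_{i=j}}{r_aN^t}.
$$

The Hessian has rank at least $N$, and Lemma 3 applies. ∎

For distinct complete DAGs, some triangle containing the first node of $H$ is oriented differently. Applied to that triangle, either construction leaves out exactly this node, as claimed in Section 3.2.

### A.5 Proof of Theorem 2

Write $K=M^G_{\{X,Y\}}$. In alternative 1, $Q_{\mathbf Z}$ is a function of $K$, so the alternatives exclude each other. By Lemma 1, it remains to derive alternative 1 assuming that every entry of $Q_{\mathbf Z}$ is algebraic over $\mathbb R(K)$.

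**Step 1: a small subgraph on which $K$ retains all its freedom.**

We choose polynomials $\kappa$ generating $\mathbb R(K)$ and a subgraph $G'$. Let $\Theta'\subseteq\Theta$ be the submodel in which each mechanism depends only on its parents in $G'$. We show that $\kappa$ is algebraically independent on $\Theta'$. Since $\kappa$ is polynomial, it suffices that its image on the closure of $\Theta'$ has an interior point.

*(i) $X$ and $Y$ have no common ancestor.* They are independent and neither affects the other. Take the free coordinates of their two marginals for $\kappa$, and the empty graph for $G'$. Any two marginals are attained.

*(ii) They have a common ancestor, but (iii) below does not apply.* Each of the two causal effects is a marginal or a conditional of $P(X,Y)$, by the back-door criterion. Take the free coordinates of $P(X,Y)$ for $\kappa$, and a collider-free path between $X$ and $Y$ for $G'$.

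Give the root of this path an arbitrary law on $r$ states. Give one endpoint other than the root an arbitrary mechanism, and let all remaining path nodes copy their parents. This attains every joint law of $X$ and $Y$.

*(iii) One of $X,Y$, called $A$, is an ancestor of the other, called $E$, and a proper ancestor of $A$ has a directed path to $E$ avoiding $A$.* Take the free coordinates of $P(a,e)$ and $P^G(e\mid\mathrm{do}(a))$ for $\kappa$.

Let $U$ be the last ancestor of $A$ on the path that avoids $A$. Fix directed paths from $U$ to $A$ and from $A$ to $E$. Let $J$ be the first node where the path avoiding $A$ meets the path from $A$ to $E$. We obtain a subgraph $G'$ whose nodes other than $A,E$ fall into three disjoint parts:

- the *back*, consisting of the interior of $A\leftarrow\cdots\leftarrow U\to\cdots\to J$;
- the *front*, consisting of the interior of $A\to\cdots\to J$;
- the *tail*, consisting of $J\to\cdots\to E$ without $E$.

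The front and tail may be empty. All remaining nodes are isolated in $G'$.

We use two *reduced families* in the closure of $\Theta'$. In both, $U$, $A$ and $J$ have arbitrary positive mechanisms on the first $r$ states. In the first family, every other non-isolated node copies its parent, and we put $M=A$. In the second, which requires a nonempty front, the first front node $M$ also has an arbitrary positive mechanism on $r$ states.

Put $\pi_a=P(a)$ and $\Gamma(a,m)=P(m\mid a)$. Thus $\Gamma$ is the identity in the first family. Define

$$
D_e(a,a')=\sum_{u,m}P(u\mid a)\,p(e\mid u,m)\,\Gamma(a',m),
$$

where $p(e\mid u,m)$ is the mechanism of $J$. Then

$$
P(e\mid a)=D_e(a,a),\qquad
P^G(e\mid\mathrm{do}(a'))=\sum_a\pi_aD_e(a,a'). \tag{4}
$$

Call a point *regular* if the matrices $P(u\mid a)$ and $\Gamma$ are invertible. At such a point, changing $p(e\mid u,m)$ perturbs the matrices $D_e$, $e\ne0$, arbitrarily while keeping $\pi$ fixed. For each $e$, the $2r$ linear forms in (4) are independent. The vector $\pi$ can also be varied freely. Thus $\kappa$ is a submersion at regular points of either family, which proves algebraic independence.

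**Step 2: identities on $\Theta'$ extend to $\Theta$.**

Let $F$ be an entry of $Q_{\mathbf Z}$. Clear denominators in its minimal polynomial to obtain a nonzero polynomial $\Phi$ with

$$
\Phi(\kappa,F)=0\quad\text{on }\Theta. \tag{5}
$$

Suppose $F=\psi(\kappa)$ on $\Theta'$ for a rational function $\psi$. By Step 1, $\Phi(\kappa,\psi(\kappa))$ is the zero rational function. An irreducible polynomial with a root in its coefficient field has degree one. Hence $F=\psi(\kappa)$ throughout $\Theta$.

Each of the three tables in alternative 1 is rational in $\kappa$. It therefore suffices to establish alternative 1 on $\Theta'$.

**Step 3: the position of $\mathbf Z$.**

If $\mathbf Z$ contains only isolated nodes of $G'$, then $Q_{\mathbf Z}=P(y\mid x)$ on $\Theta'$. If it d-separates $X$ and $Y$ in $G'$, then $Q_{\mathbf Z}=P(y)$. This settles (i) and (ii).

In (iii), there are exactly two paths between $A$ and $E$, and both are collider-free. They are both blocked if $\mathbf Z$ meets the tail, or meets both the front and the back. If it meets only the back and $X=A$, the back-door criterion gives $Q_{\mathbf Z}=P^G(y\mid\mathrm{do}(x))$ on $\Theta'$.

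Three configurations remain:

- (a) $\mathbf Z$ meets only the front, and $X=A$;
- (b) $\mathbf Z$ meets only the back, and $X=E$;
- (c) $\mathbf Z$ meets only the front, and $X=E$.

For $r=2$, the hypotheses exclude all three. We show that for $r\ge3$ each contradicts (5).

**Step 4: a perturbation the source cannot see.**

Use the first reduced family for (b), and the second for (a) and (c). The function $Q_{\mathbf Z}$ extends continuously to these families. Indeed, terms with $P(\mathbf z)\to0$ vanish, and every other term has a positive limit of $P(x,\mathbf z)$. The limit is adjustment for $U$ in (b), and for $M$ in (a) and (c). Thus (5) holds on the reduced family.

At a regular point, let $\Delta$ be the matrix whose only nonzero entries are

$$
\Delta(1,0)=1/\pi_1,\qquad \Delta(2,0)=-1/\pi_2.
$$

Change the mechanism of $J$ so that $D_1$ becomes $D_1+\delta\Delta$ and $D_0$ becomes $D_0-\delta\Delta$. This is possible for small $|\delta|$. By (4), it leaves $\kappa$ unchanged.

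In (a), we have $Q_{\mathbf Z}(e\mid a)=\sum_{a'}\pi_{a'}D_e(a,a')$. Its entry at $a=e=1$ changes by $\delta\pi_0/\pi_1$.

In (b), only the probabilities $p(e\mid u,A=0)$ change. Consider

$$
Q_{\mathbf Z}(A=1\mid E=1)=\sum_u\frac{P(u)\,P(u,A=1,E=1)}{P(u,E=1)}.
$$

The numerators are positive and constant. The denominators are positive and affine in $\delta$, and at least one is nonconstant. The sum is therefore strictly convex in $\delta$.

In (c), restrict to regular points at which rows 1 and 2 of $\Gamma$ differ in every entry. The matrix $q(a,m)=P(E=1\mid a,m)$ satisfies $D_1=q\Gamma^\top$. Let $h\ne0$ be column 0 of $\Gamma^{-1}$. Only rows 1 and 2 of $q$ change, by $\delta h^\top/\pi_1$ and $-\delta h^\top/\pi_2$. In

$$
Q_{\mathbf Z}(A=0\mid E=1)=\sum_m\frac{P(m)\,P(m,A=0,E=1)}{P(m,E=1)},
$$

the numerators are again positive and constant. The denominators change by $\delta(\Gamma(1,m)-\Gamma(2,m))h(m)$, which is nonzero for some $m$. This sum is also strictly convex.

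In each configuration, a fixed entry $F$ takes infinitely many values while $\kappa$ stays constant. By (5), the polynomial $\Phi(\kappa,\cdot)$ vanishes identically at that value of $\kappa$. These values fill an open set, because $\kappa$ is a submersion. Hence $\Phi=0$, a contradiction. ∎

*Remark.* For $r=2$, the equations (4) determine the whole matrix $D_e$. In the binary graph $X\to M\to Y$, $X\leftarrow U\to Y$, adjustment for $M$ is therefore predictable. It equals the weighted row sums of $D_e$, which generically differ from all three tables in the theorem.

### A.6 Proof of Theorem 3

For the first assertion, Appendix A.2 reduces the proof to reversing a free edge $a\to b$ that lies on no cycle with one collider. Cases 1–3 of Appendix A.3 did not use any condition on cycles. It remains to compute (3) for $S=\{a,Y\}$ and $I=\{a\}$.

If $Y$ is not a descendant of $b$ in $G$, the factor of $b$ sums out, and (3) equals $P^G(y\mid\mathrm{do}(w_a))$. Suppose $Y$ is a descendant of $b$. Then it is not a descendant of another child of $a$, since the two directed paths would contain a cycle with one collider through $a\to b$. Hence (3) equals $P(y)$.

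For the second assertion, we choose a cycle and a pair as follows.

- If a triangle differs, write its orientation in $H$ as $U\to X\to Y$, $U\to Y$. In each of the other five orientations, either $X$ is first or $Y$ precedes $X$.
- If all triangles agree, take a differently oriented cycle with one collider $Y$. By Lemma 2, $Y$ is its only collider in both graphs. Let $X$ be its top in $G$, which is not its top in $H$.

Restrict to distributions that are Markov to the chosen cycle, with all other variables independent. These distributions belong to both models. On this submodel, the effect of $X$ on $Y$ according to $G$ is one of the two baselines.

In the cycle oriented by $H$, the pair falls under case (iii) of Appendix A.5, with $A=X$. Step 1 there shows that $P^H(y\mid\mathrm{do}(x))$ is not a rational function of $P(X,Y)$ on the submodel. In particular, it is neither baseline.

Since $Y\notin\mathrm{pa}_H(X)$, this table is $Q_{\mathrm{pa}_H(X)}$. Alternative 1 of Theorem 2 therefore fails, and the table is unpredictable. ∎

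### A.7 Proof of Theorem 4

All quantities involved are rational in $\Lambda$ without real poles. By Lemma 1, $\beta^H_{YX}$ is unpredictable if some polynomial vector field preserves $T_X$ and $T_Y$ but does not preserve $\beta^H_{YX}$.

For a fork $b\leftarrow a\to c$ with common descendant $e$, consider the perturbation

$$
\lambda_{ba}\mapsto\lambda_{ba}+\delta T_{ec},\qquad
\lambda_{ca}\mapsto\lambda_{ca}-\delta T_{eb}. \tag{6}
$$

It preserves $T_{ea}=\sum_{v}\lambda_{va}T_{ev}$ and the row $T_a$. Every $T_{ev}$ is the sum of $T_{ea}T_{av}$ and the contributions of paths avoiding $a$. Thus (6) also preserves the row $T_e$.

**Suppose a triangle has different tops in $G$ and $H$.** Then $H$ reverses an edge of a reconverging fork, and we must prove unpredictability.

Label the triangle $1\to2\to3$, $1\to3$ in $G$. Let $X$ and $Y$ be its middle and last nodes in $H$. When all other coefficients vanish, $\beta^H_{YX}=-\Omega_{XY}/\Omega_{YY}$, where $\Omega$ is the precision matrix of the three variables. We have

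$$
\Omega_{13}=-\frac{\lambda_{31}}{\omega_3},\qquad
\Omega_{12}=-\frac{\lambda_{21}}{\omega_2}+\frac{\lambda_{31}\lambda_{32}}{\omega_3}.
$$

If the top in $H$ is 2, use (6) with $a=1$, $b=2$ and $c=e=3$. If the top in $H$ is 3, vary $\lambda_{31}$ alone. In either case, the perturbation preserves $T_X$ and $T_Y$ in the full model.

For $\lambda_{32}\ne0$, the entry $\Omega_{XY}$ is a nonconstant affine function along the resulting line, while $\Omega_{YY}>0$. Their ratio vanishes at exactly one point and is therefore nonconstant. This proves unpredictability.

**Suppose all triangles have the same tops.** By Lemma 2(1), the reversed edges form disjoint directed paths in $G$. All nodes of one such path $R$ have the same set $\Pi$ of parents along unreversed edges.

If $X$ lies on none of these paths, its parents agree in both graphs, so $\beta^H_{YX}=T_{YX}$. If $Y\in\mathrm{pa}_H(X)$, the coefficient is zero. Consider then $X\in R$ and $Y\notin\mathrm{pa}_H(X)$. Define

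$$
\tilde X=\sum_{v\in R}T_{Xv}N_v,\qquad
\rho=\frac{\mathrm{Cov}(Y,\tilde X)}{\mathrm{Var}(\tilde X)}
=\frac{\sum_{v\in R}\omega_vT_{Yv}T_{Xv}}{\sum_{v\in R}\omega_vT_{Xv}^2}.
$$

The number $\rho$ is a function of the two rows. The difference $X-\tilde X$ is a linear combination of $\Pi$, and $\Pi$ is independent of the noises on $R$.

If $X$ is the last node of $R$, then $\mathrm{pa}_H(X)=\Pi$ and $\beta^H_{YX}=\rho$.

Otherwise let $b$ be its successor, so that $\mathrm{pa}_H(X)=\Pi\cup\{b\}$. The span of the regressors is the orthogonal sum of the spans of $\Pi$, $\tilde X$ and $N_b$. The coefficients of $\tilde X$ and $N_b$ are $\rho$ and $T_{Yb}$. Since $N_b$ equals $b-\lambda_{bX}X$ up to a linear combination of $\Pi$,

$$
\beta^H_{YX}=\rho-T_{Yb}\lambda_{bX}. \tag{7}
$$

Suppose $X\to b$ belongs to no reconverging fork. Then either $Y$ is not a descendant of $b$, or every directed path from $X$ to $Y$ starts with this edge. Accordingly, $T_{Yb}\lambda_{bX}$ equals $0$ or $T_{YX}$, so (7) is a function of the two rows. This proves the first assertion.

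Finally, suppose the reversed edge belongs to a fork $b\leftarrow X\to c$ with common descendant $Y$. By acyclicity, $Y\notin\Pi$. Also $Y\ne b$, since a directed path from $c$ to $b$ would enter $b$ through $\Pi\cup\{X\}$ and create a directed cycle. Thus (7) applies.

Use (6) with $a=X$ and $e=Y$. It preserves both rows and changes (7) by $-\delta T_{Yb}T_{Yc}$. The product $T_{Yb}T_{Yc}$ is a nonzero polynomial, so $\beta^H_{YX}$ is unpredictable. ∎
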